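# Short-Molecule DNA Storage under Asymmetric Noise and Synchronization Errors via Functional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When DNA molecules are too short to carry an index, a pool stores information only through the concentrations of its strings. The amount that can be stored is known for noiseless sequencing, but has been open for general sequencing noise and for insertions and deletions. In this paper, we treat reading a pool as functional linear regression on known basis distributions. For $M$ molecules of length $L=\beta\log M$ over $q$ letters, with $\beta\log q<1$, we prove that the optimal number of stored nats is
$$\Big(\tfrac12\big[1-\beta\log q+\beta\Gamma_\infty(V)+\beta\log(1-p_{\rm d})\big]_++o(1)\Big)\,q^L\log M .$$
This holds, with a strong converse, for every memoryless channel $V$ with positive entries and every deletion probability $p_{\rm d}$. Here $\Gamma_\infty$ is a regularized log-determinant. We evaluate it in closed form for arbitrary positive substitution matrices with erasures, and for binary inputs. We then show that regularization is necessary in general. Finally, for substitutions with random insertions, we determine the leading constant up to an error that is exponentially small in the reciprocal of the insertion rate.

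## 1 Introduction

A DNA archive is an unordered pool of $M$ strings of length $L=\beta\log M$ over $q$ letters. It is read by sampling molecules at random and sequencing them. If $\beta\log q<1$, there are more molecules than distinct strings, and the message must be carried by their frequencies. Shomorony and Heckel (2022) conjectured that noiseless sequencing then permits
$$\Big(\frac{1-\beta\log q}{2}+o(1)\Big)\,q^L\log M \tag{1}$$
nats to be stored. Gerzon et al. (2025) and Tamir et al. (2025) proved this conjecture.

Real sequencers confuse different pairs of bases at different rates, and they drop and insert bases. Gerzon et al. (2026) and Tamir et al. (2026) ask what replaces (1) under noise. The former also list insertions, deletions, and the full range of $\beta$ as open.

**Contributions.** Each read is a sample from a mixture of known distributions, and the mixture weights are the message. Zhang, Makur and Azizzadenesheli (2022) estimate such weights by regressing one-sample empirical distributions on the basis in $\mathcal L^2(\mathfrak m)$, where the measure $\mathfrak m$ is free. They measure the error in the norm of the regularized Gram matrix. We use this estimator as a decoder and optimize $\mathfrak m$, which reduces the storage problem to a question about the spectrum of that matrix. Our results answer this question.

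- We find the constant that replaces $(1-\beta\log q)/2$ for every positive memoryless channel with deletions and every $\beta<1/\log q$ (Theorem 3). It falls linearly in $\beta$ and vanishes at a sharp threshold.
- We give this constant in closed form for asymmetric substitutions with erasures and deletions, and for binary inputs (Theorem 5).
- We construct a channel for which the single-letter version of the formula is false (Theorem 6).
- We give nearly matching bounds for insertions (Theorem 7). At an insertion rate of 1%, they differ by less than $10^{-10}$.

**Related works.** The closest work is Gerzon et al. (2026). For $\beta>2/(3\log q)$, and under a conditioning hypothesis on the channel, they prove achievability with $\frac1q\log\det VV^\top$ in place of $\Gamma_\infty(V)$. Their converse is the noiseless bound (1). Su et al. (2026) give a low-complexity scheme for the quaternary symmetric channel. Tamir et al. (2026) analyze concatenated codes for symmetric channels and obtain a smaller power of $M$.

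For a fixed set of strings, the related noisy permutation channel was studied by Makur (2020), Tang and Polyanskiy (2023), and Feng et al. (2026). Counting distinguishable distributions by Fisher volume is classical (Clarke and Barron, 1994), and our Proposition 2 is a tool of that kind. The main difficulty here is to control the Fisher spectrum at every input distribution on $q^L$ strings, including those with no product structure.

For this we borrow the matrix Poincaré inequality of Montanaro and Osborne (2010) and the notion of a Lipschitz observable from De Palma et al. (2021). The closed forms use the scaling theorem of Sinkhorn (1964) and comparison with erasure channels (Polyanskiy and Wu, 2017; Makur and Polyanskiy, 2018). Theorem 6 is similar in spirit to the non-additivity found by Tikku et al. (2020) for classical-quantum wiretap channels, although the constructions are unrelated.

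**Outline.** Section 2 sets up the problem. Section 3 presents the decoder and bounds the code size. Section 4 treats memoryless noise with deletions, and Section 5 treats insertions. Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

**Notation.** Logarithms are natural, $[q]=\{1,\dots,q\}$, $[a]_+=\max(a,0)$, and $\|v\|_R^2=v^\top Rv$. A channel $K$ is a row-stochastic matrix with $n$ rows and finitely or countably many columns $k_y$. It is *positive* if all its entries are positive. For nonzero $\theta\in[0,\infty)^n$, put $\Theta=\operatorname{diag}(\theta)$ and
$$J_K(\theta)=\sum_{y:(\theta K)_y>0}\frac{k_yk_y^\top}{(\theta K)_y},\qquad T_K(\theta)=\Theta^{1/2}J_K(\theta)\Theta^{1/2}.$$
If $f$ vanishes off the support of $\theta$, then $f^\top J_K(\theta)f=\sum_y (fK)_y^2/(\theta K)_y$. The Cauchy–Schwarz inequality therefore gives the data processing inequality
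$$T_{KK'}(\theta)\preceq T_K(\theta)\preceq I. \tag{2}$$
Define
$$\Gamma(K)=\sup_{\theta>0}\frac1n\log\det T_K(\theta),\qquad \Gamma_\infty(V)=\sup_{\ell\ge1}\frac{\Gamma(V^{\otimes\ell})}{\ell}.$$
Both lie in $[-\infty,0]$. Product inputs show that $\Gamma$ is superadditive, so the second supremum is also a limit.

**Problem setup.** Let $n=q^L$. A *pool* is a probability vector $\theta$ on $[q]^L$ such that $M\theta$ has integer entries. Given a sequencing channel $K$, the reader observes $N$ independent samples $Y_1,\dots,Y_N$ from $\theta K$. Let $A(\epsilon)$ be the largest number of pools that can be decoded with maximal error probability at most $\epsilon$.

We let $L\to\infty$ with
$$L/\log M\to\beta\in(0,1/\log q),\qquad N/M\to\xi\in(0,\infty).$$
The system has *capacity* $C$ if $\log A(\epsilon)/(n\log M)\to C$ for every $\epsilon\in(0,1)$. This definition includes a strong converse. We write
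$$c_\beta(\gamma)=\tfrac12\,[1-\beta\log q+\beta\gamma]_+ .$$

## 3 Bounds on code size

In this section, $K$ is an arbitrary channel.

### 3.1 Ridge regression decoder

Fix a reference pool $\theta$ with support $X$ of size $k$. Consider pools of the form $(u_x\theta_x)_{x\in X}$ with $u\in[0,2]^X$. With the basis $\Phi(y)=(\theta_xK(y|x))_{x\in X}$, such a pool has output distribution $u^\top\Phi$.

Since outputs are strings, we replace the one-sample empirical CDF by its increments, that is, by the indicator $\mathbb 1_{Y_j}$. We take $\mathfrak m(y)=1/(\theta K)_y$ on the support of $\theta K$ and set
$$\hat u=\arg\min_{v\in\mathbb R^X}\ \sum_{j=1}^N\|\mathbb 1_{Y_j}-v^\top\Phi\|^2_{\mathcal L^2(\mathfrak m)}+\|v-\mathbf 1\|^2. \tag{3}$$
The Gram matrix $U=N\sum_y\mathfrak m(y)\Phi(y)\Phi(y)^\top$ is the restriction of $N\Theta J_K(\theta)\Theta$ to $X$. Put $R=I+U$ and
$$g(\theta)=\tfrac12\log\det R=\tfrac12\log\det\big(I+N\Theta^{1/2}T_K(\theta)\Theta^{1/2}\big).$$

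### 3.2 Self-normalized bounds

**Lemma 1 (Self-normalized error).** *For every pool of the above form, $\mathbb E\|\hat u-u\|_R^2\le3k$.*

Our $\mathfrak m$ is not a probability measure. For this reason, the proof bounds the variance of the noise, whereas Zhang et al. (2022) bound its range. Packing and covering with the resulting ellipsoids gives the following bounds.

**Proposition 2 (Code size).** *Let $G$ be the maximum of $g(\theta)$ over pools. For every $\epsilon\in(0,1)$,*
$$\log A(\epsilon)\ge G-n\log\Big(9\sqrt{(1+N/M)/\epsilon}\Big)-\log(2M+1),$$
$$\log A(\epsilon)\le G+3n+n\log(2+\log_2M)+2\log\frac1{1-\epsilon}.$$

Both results are proved in Appendix A. They imply $\log A(\epsilon)=G+o(n\log M)$ for fixed $\epsilon$, and also for $\epsilon=1/L$.

## 4 Capacity under memoryless noise and deletions

Suppose each letter passes independently through a channel $V$ with finitely many outputs, and is then deleted with probability $p_{\rm d}\in[0,1)$. The reader is not told which positions were deleted.

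### 4.1 General channels

**Theorem 3 (Capacity).** *If $V$ is positive or is the identity, the capacity is*
$$c_\beta\big(\Gamma_\infty(V)+\log(1-p_{\rm d})\big).$$

The proof is in Appendix B. For $V=I$ and $p_{\rm d}=0$, the theorem recovers (1). In general, it shows that order $q^L\log M$ nats can be stored if and only if
$$1/\beta>\log q-\Gamma_\infty(V)-\log(1-p_{\rm d}).$$
It also shows that discarding every read with a deletion is optimal to first order, even though only a polynomially small fraction of the reads is kept.

A bound on $\det T_K(\theta)$ does not suffice for the converse. A pool could have many large eigenvalues, offset by very small ones that cost nothing in $g(\theta)$. The next lemma rules this out.

**Lemma 4 (Spectral bound at arbitrary inputs).** *Let $V$ be positive or the identity. Uniformly in $\theta$, all but $o(n)$ eigenvalues of $T_{V^{\otimes L}}(\theta)$ are at most $e^{L\Gamma_\infty(V)+o(L)}$.*

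The key observation is that, for each tensor factor, $\log J_{V^{\otimes L}}(\theta)$ is within $O(1)$ of a matrix that acts trivially on that factor. This holds for every $\theta$, and it forces most eigenvalues of $\log J_{V^{\otimes L}}(\theta)$ into a window of width $o(L)$.

### 4.2 Closed forms

By Sinkhorn's theorem, a positive square matrix can be written as $W=D_1SD_2$, where $D_1,D_2$ are positive diagonal matrices and $S$ is doubly stochastic. The matrix $S$ is unique.

**Theorem 5 (Single-letter formulas).**

*(a) Let $V$ be a positive $q\times q$ substitution matrix $W$ followed by erasure with probability $p_{\rm e}\in[0,1)$. Then*
$$\Gamma_\infty(V)=\Gamma(V)=\frac1q\log|\det W\det S|+\frac{q-1}{q}\log(1-p_{\rm e}).$$

*(b) Let $V$ be a positive channel with two inputs, and let $\eta$ be the supremum over $\theta>0$ of the smaller eigenvalue of $T_V(\theta)$. Then $\Gamma_\infty(V)=\Gamma(V)=\frac12\log\eta$.*

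The proof is in Appendix C. For four bases with substitutions, erasures and deletions, the capacity is thus
$$\frac12\Big[1-\beta\log4+\frac\beta4\log|\det W\det S|+\frac{3\beta}4\log(1-p_{\rm e})+\beta\log(1-p_{\rm d})\Big]_+ .$$

We compare this with the term $\frac1q\log\det VV^\top$ of Gerzon et al. (2026). For invertible $W$ without erasures, the two agree exactly when $W$ is doubly stochastic. Otherwise ours is strictly larger, as one sees by taking $\theta=\mathbf 1$ and applying the AM–GM inequality to the column sums. For $q=4$ and $W\to I$, their term is $-2p_{\rm e}+O(p_{\rm e}^2)$, while the optimal term is $-\frac34p_{\rm e}+O(p_{\rm e}^2)$.

### 4.3 Necessity of regularization

Theorem 5 suggests that $\Gamma_\infty=\Gamma$ for all channels. This is false.

**Theorem 6 (Superadditivity).** *There is a positive channel $V$ with 11 inputs and 20 outputs such that $\Gamma(V\otimes V)>2\Gamma(V)>-\infty$. Hence, without deletions, its capacity exceeds $c_\beta(\Gamma(V))$ whenever it is positive.*

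The proof is in Appendix D. It uses four subspaces and four sets such that every sum of subspaces has dimension equal to the size of the corresponding union of sets. This equality fails after taking tensor squares and Cartesian squares.

## 5 Insertion model

Now suppose each letter passes through a $q\times q$ substitution matrix $W$. Then, independently in each of the $L+1$ gaps, $j$ uniformly random letters are inserted with probability $(1-p_{\rm i})p_{\rm i}^j$.

**Theorem 7 (Insertions).** *Let $W$ be positive or the identity, and let $0<p_{\rm i}\le0.1$. Put*
$$\gamma=\Gamma(W)+\log(1-p_{\rm i}),\qquad r=\Big\lfloor\frac{1}{-8\log(1-p_{\rm i})}\Big\rfloor .$$
*For every $\epsilon\in(0,1)$,*
$$c_\beta(\gamma)\le\liminf_{L\to\infty}\frac{\log A(\epsilon)}{n\log M}\le\limsup_{L\to\infty}\frac{\log A(\epsilon)}{n\log M}\le c_\beta(\gamma+30\cdot10^{-r}).$$

The proof is in Appendix E. For $p_{\rm i}=0.01$ we have $r=12$. Deletions are handled by a rank argument, which is unavailable here because insertions do not reduce rank. We instead bound the trace of $T_K(\theta)$ by counting $r$-tuples of embeddings of a common string into a random string.

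## 6 Conclusion

Functional regression with an optimized measure attains the capacity of short-molecule DNA storage for all positive memoryless channels with deletions. The capacity has a closed form for asymmetric substitutions and erasures, but requires regularization in general.

Several questions are not settled here. Our converse does not cover general channels with zero entries. We do not know whether $\Gamma_\infty$ is computable. With insertions, a small gap remains, and we do not treat insertions and deletions together. When the capacity is zero, our results show only that $\log A(\epsilon)=o(q^L\log M)$.

## A Proofs of the bounds on code size

### A.1 Proof of Lemma 1

The solution of (3) is $\hat u=R^{-1}\big(\mathbf 1+\sum_j\mathfrak m(Y_j)\Phi(Y_j)\big)$. The sum has mean $Uu$. Writing $Z$ for the centered sum, we get
$$\hat u-u=R^{-1}(Z+\mathbf 1-u).$$
Since $u^\top\Phi\le2\,\theta K$, the covariance of $Z$ is at most $N\sum_y(u^\top\Phi)\,\mathfrak m^2\,\Phi\Phi^\top\preceq2U$. Therefore
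$$\mathbb E\|\hat u-u\|_R^2\le2\operatorname{tr}(R^{-1}U)+\|\mathbf 1-u\|^2\le3k.\qquad\blacksquare$$

### A.2 Proof of Proposition 2

*Lower bound.* Let $\theta$ attain $G$, and put $b=M\theta$ and $\zeta=(1+N/M)/\epsilon$. Call $u$ a *candidate* if $u_x=1+z_x/b_x$ for integers $|z_x|\le b_x$ with $\sum_xz_x=0$. Every candidate defines a pool.

A sum of independent uniform variables on $\{-b_x,\dots,b_x\}$ has a symmetric log-concave law on $\{-M,\dots,M\}$, so $0$ is a mode. Hence there are at least $2^k\prod_xb_x/(2M+1)$ candidates.

Choose a maximal set of candidates whose pairwise $R$-distances exceed $2\sqrt{3k/\epsilon}$, and decode to the member nearest to $\hat u$. By Lemma 1 and Markov's inequality, the error probability is at most $\epsilon$.

To count this code, attach to each candidate $u$ the cell $\{u+w:|w_x|<1/(2b_x)\}$. These cells are disjoint, and each has volume $\prod_xb_x^{-1}$. By (2), $U\preceq N\Theta$, so $\|w\|_R^2\le k(1+N/M)/4$. By maximality, all cells lie in the $R$-balls of radius $4\sqrt{k\zeta}$ around the codewords.

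The Euclidean unit ball has volume at most $(2\pi e/k)^{k/2}$. So each of these $R$-balls has volume at most $(17\sqrt\zeta)^ke^{-G}$. The code therefore has at least $e^G(9\sqrt\zeta)^{-k}/(2M+1)$ members, and $k\le n$.

*Upper bound.* Label each codeword by the vector $(\lfloor\log_2M\theta_x\rfloor)_x$, with a special symbol for zero entries. There are at most $(2+\log_2M)^n$ labels. Keep a largest class $\mathcal C$, and take one of its members as the reference pool $\theta$. Every member of $\mathcal C$ then corresponds to some $u\in[\frac12,2]^X$.

Let $\mathcal N\subseteq\mathcal C$ be maximal with pairwise $R$-distances exceeding $\sqrt k$. The $R$-balls of radius $\sqrt k/2$ around its points are disjoint. Since $R\succeq I$, they lie in a Euclidean ball of radius $\frac54\sqrt k$. Thus $|\mathcal N|\le(5/2)^ke^{G}$.

For each $u\in\mathcal C$, choose $u'\in\mathcal N$ within $R$-distance $\sqrt k$. Since $u'^\top\Phi\ge\theta K/2$,
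$$\chi^2(u^\top\Phi\,\|\,u'^\top\Phi)\le\frac2N\|u-u'\|_U^2\le\frac{2k}N .$$
Let $P_u$ be the law of the $N$ reads, and let $E_u$ be the decoding region of $u$. The Cauchy–Schwarz inequality gives
$$(1-\epsilon)^2\le P_u(E_u)^2\le(1+2k/N)^NP_{u'}(E_u)\le e^{2k}P_{u'}(E_u).$$
The regions are disjoint, so summing over $u$ yields $(1-\epsilon)^2|\mathcal C|\le e^{2k}|\mathcal N|$. Finally, $2+\log(5/2)<3$. $\blacksquare$

## B Proofs for general channels

Throughout this appendix, $t=L^{2/3}$.

### B.1 Proof of Lemma 4

For $V=I$, the claim follows from (2). If $V$ has rank less than $q$, then $T_{V^{\otimes L}}(\theta)$ has rank at most $(q-1)^L=o(n)$. So assume that $V$ is positive and has rank $q$. Write $K=V^{\otimes L}$ and $J=J_K$, and let $\kappa$ be the ratio of the largest entry of $V$ to the smallest.

*Step 1: a variance bound.* Let $H$ be a symmetric matrix on $(\mathbb R^q)^{\otimes L}$. Suppose that for each $i$, it is within spectral norm $s$ of a matrix that acts as the identity on factor $i$. We claim that a uniformly chosen eigenvalue of $H$ has variance at most $Ls^2$.

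Use the inner product $\operatorname{tr}(B^\top B')/n$, with norm $|\cdot|$. Let $\Pi_i$ be the orthogonal projection onto the matrices that act as the identity on factor $i$. Take an orthogonal basis of the $q\times q$ matrices that contains $I$. Its tensor products diagonalize every $\Pi_i$, and each product other than the identity is annihilated by some $\Pi_i$. Hence
$$\Big|H-\frac{\operatorname{tr}H}{n}I\Big|^2\le\sum_{i=1}^L|H-\Pi_iH|^2\le Ls^2,$$
which proves the claim.

*Step 2: the Fisher matrix.* Fix any nonzero $\theta\ge0$. Changing one letter of $y$ changes $(\theta K)_y$ by a factor of at most $\kappa$. In the denominators defining $J(\theta)$, replace the $i$th letter of $y$ by a fixed letter. Up to the order of the factors, the resulting matrix is $J'\otimes VV^\top$ for some $J'\succ0$. So, for a constant $c$ depending only on $V$,
$$c^{-1}J'\otimes I\preceq J(\theta)\preceq c\,J'\otimes I .$$
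The logarithm is operator monotone, so $\|\log J(\theta)-(\log J')\otimes I\|\le\log c$. By Step 1, the eigenvalues of $\log J(\theta)$ have variance $O(L)$, uniformly in $\theta$.

*Step 3: smoothing the input.* Let $Q=I+\mathbf 1\mathbf 1^\top/L$, of size $q\times q$, and put $\theta'=\theta Q^{\otimes L}$. Then $\theta'>0$ and $\theta'\ge\theta$. Entrywise, $QV\le(1+q\kappa/L)V$. Hence $\theta'K\le e^{q\kappa}\theta K$, and
$$J(\theta)\preceq e^{q\kappa}J(\theta').$$
Changing one letter of $x$ changes $\theta'_x$ by a factor of at most $L+1$. By Step 1 applied to a diagonal matrix, $\log\theta'_x$ has variance at most $L\log^2(L+1)$ for uniform $x$.

*Step 4: conclusion.* Let $a$ be the mean of $\log\theta'_x$, and let $b=\frac1n\log\det J(\theta')$. Then
$$a+b=\tfrac1n\log\det T_K(\theta')\le L\Gamma_\infty(V).$$
By Chebyshev's inequality, only $o(n)$ coordinates have $\theta_x>e^{a+t}$, and only $o(n)$ eigenvalues of $J(\theta')$ exceed $e^{b+t}$. Both counts are uniform in $\theta$.

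Consider vectors $v$ that vanish on those coordinates and for which $\Theta^{1/2}v$ is orthogonal to those eigenvectors. They form a subspace of codimension $o(n)$, on which
$$v^\top T_K(\theta)v\le e^{q\kappa+a+b+2t}\|v\|^2.$$
The Courant–Fischer theorem completes the proof. $\blacksquare$

### B.2 From spectra to capacity

**Lemma 8.** *Let $K=K_L$ be channels with input set $[q]^L$, and fix $\epsilon\in(0,1)$.*

*(a) Suppose that, uniformly in $\theta$, all but $o(n)$ eigenvalues of $T_K(\theta)$ are at most $e^{L\gamma+o(L)}$. Then $\limsup\log A(\epsilon)/(n\log M)\le c_\beta(\gamma)$.*

*(b) Suppose that $T_K(\theta)\succeq e^{L\gamma+o(L)}T_{V^{\otimes L}}(\theta)$ uniformly in $\theta$. Then $\liminf\log A(\epsilon)/(n\log M)\ge c_\beta(\gamma+\Gamma_\infty(V))$.*

*Proof.* By Proposition 2, it suffices to estimate $G$.

(a) By the hypothesis and (2), $T_K(\theta)\preceq\mu I+P$, where $\mu=e^{L\gamma+o(L)}$ and $P$ is a projection of rank $o(n)$. The matrix $N\Theta^{1/2}P\Theta^{1/2}$ has rank $o(n)$ and norm at most $N$. Therefore, using concavity in the second step,
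$$2g(\theta)\le\sum_x\log(1+N\mu\theta_x)+o(n)\log(1+N)\le n\log\Big(1+\frac{N\mu}n\Big)+o(n\log M).$$
Dividing by $2n\log M$ proves the claim.

(b) We may assume that $V$ has rank $q$. Fix $\ell$ and a positive vector $a$ on $[q]^\ell$. Since $T$ is invariant under scaling, we normalize $\prod_xa_x=1$. Put
$$\gamma_a=q^{-\ell}\log\det T_{V^{\otimes\ell}}(a)=q^{-\ell}\log\det J_{V^{\otimes\ell}}(a).$$
Write $L=m\ell+s$ with $0\le s<\ell$, and let $\bar a=a^{\otimes m}\otimes\mathbf 1^{\otimes s}$.

For uniform $x$, $\log\bar a_x$ is a sum of independent bounded variables with mean zero. The logarithm of a uniformly chosen eigenvalue of $J_{V^{\otimes L}}(\bar a)$ is also a sum of independent bounded variables, with mean $m\gamma_a+O(1)$. So the set $X=\{x:\bar a_x\ge e^{-t}\}$ has size $k=n-o(n)$, and all but $o(n)$ of those eigenvalues are at least $e^{m\gamma_a-t}$.

For large $L$ we have $M\ge n$, so there is a pool $\theta$ supported on $X$ with $1/(2k)\le\theta_x\le2/k$ there. Then $\theta\le(2e^t/k)\,\bar a$, and hence
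$$\Theta J_{V^{\otimes L}}(\theta)\Theta\succeq\frac{k}{2e^t}\,\Theta J_{V^{\otimes L}}(\bar a)\Theta .$$
Restrict to vectors $v$ supported on $X$ for which $\Theta v$ is orthogonal to the exceptional eigenvectors. For these, $\|\Theta v\|\ge\|v\|/(2k)$. It follows that $N\Theta J_K(\theta)\Theta$ has $n-o(n)$ eigenvalues of size at least
$$(N/n)\,e^{L(\gamma+\gamma_a/\ell)+o(L)}.$$
Thus $\liminf G/(n\log M)\ge c_\beta(\gamma+\gamma_a/\ell)$. Take the supremum over $a$ and $\ell$. $\blacksquare$

### B.3 Proof of Theorem 3

Let $K_j$ be the sequencing channel conditioned on exactly $j$ deletions. The length of a read determines $j$, so
$$T_K(\theta)=\sum_{j=0}^Lw_jT_{K_j}(\theta),\qquad w_j=\binom Ljp_{\rm d}^j(1-p_{\rm d})^{L-j}.$$
The term $j=0$ and Lemma 8(b) give the lower bound.

For the upper bound, note that deletions commute with letterwise noise. Applying the noise first shows that $T_{K_j}(\theta)\preceq T_{V^{\otimes L}}(\theta)$, by (2). Applying the deletions first shows that $K_j$, and hence $T_{K_j}(\theta)$, has rank at most $q^{L-j}$.

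Put $s=\lceil\sqrt L\rceil$. The terms with $j\ge s$ have total rank at most $2nq^{-s}=o(n)$. The other terms have total weight
$$\sum_{j<s}w_j\le s\Big(\frac L{1-p_{\rm d}}\Big)^s(1-p_{\rm d})^L=(1-p_{\rm d})^Le^{o(L)}.$$
By Lemma 4 and Weyl's inequality, Lemma 8(a) applies with $\gamma=\Gamma_\infty(V)+\log(1-p_{\rm d})$. $\blacksquare$

## C Proof of Theorem 5

*Erasures.* Let $E$ be the $q$-ary erasure channel that retains a letter with probability $\eta$. For every $\theta>0$, the matrix $T_E(\theta)$ has eigenvalue $1$ on $\sqrt\theta$ and eigenvalue $\eta$ on its orthogonal complement. We claim that, for every channel $K$ with $n$ inputs,
$$\Gamma(K\otimes E)\le\Gamma(K)+\frac{q-1}q\log\eta. \tag{4}$$

Let $O$ be the channel with $q$ inputs and one output. At any $\theta>0$,
$$T_{K\otimes E}=\eta\,T_{K\otimes I}+(1-\eta)\,T_{K\otimes O}.$$
The matrix $T_{K\otimes O}$ has rank at most $n$, and $T_{K\otimes O}\preceq T_{K\otimes I}$ by (2). If $T_{K\otimes I}$ is singular, then so is $T_{K\otimes E}$. Otherwise, the eigenvalues of $T_{K\otimes I}^{-1}T_{K\otimes E}$ are at most $1$, and at least $n(q-1)$ of them equal $\eta$. In both cases,
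$$\det T_{K\otimes E}\le\eta^{n(q-1)}\det T_{K\otimes I}.$$
Finally, $T_{K\otimes I}(\theta)$ is block diagonal with blocks $T_K(\theta(\cdot,x))$, $x\in[q]$. This proves (4). By induction, $\Gamma(E^{\otimes L})\le L\frac{q-1}q\log\eta$.

*Part (a).* If $W$ is singular, both sides equal $-\infty$, so assume it is invertible. For $\theta>0$, put $\lambda=\theta W^{\otimes L}$ and $\theta'=\theta D_1^{\otimes L}$. The matrix $S^{\otimes L}$ is doubly stochastic, so Jensen's inequality gives
$$\prod_y(\theta'S^{\otimes L})_y\ge\prod_x\theta'_x,$$
with equality for constant $\theta'$. Therefore
$$\det T_{W^{\otimes L}}(\theta)=(\det W^{\otimes L})^2\,\frac{\prod_x\theta_x}{\prod_y\lambda_y}\le\frac{(\det W^{\otimes L})^2}{\det D_1^{\otimes L}\det D_2^{\otimes L}}=|\det W\det S|^{Lq^{L-1}},$$
and equality is attained.

Now let $V=WE$ with $\eta=1-p_{\rm e}$. Since $J_{V^{\otimes L}}(\theta)=W^{\otimes L}J_{E^{\otimes L}}(\lambda)(W^{\otimes L})^\top$,
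$$\det T_{V^{\otimes L}}(\theta)=\det T_{W^{\otimes L}}(\theta)\,\det T_{E^{\otimes L}}(\lambda).$$
The two bounds above show that $\Gamma_\infty(V)$ is at most the stated value. For $L=1$, the last factor equals $\eta^{q-1}$ for every $\lambda$, so $\Gamma(V)$ attains this value.

*Part (b).* The matrix $T_V(\theta)$ has eigenvalue $1$ on $\sqrt\theta$. Hence $\Gamma(V)=\frac12\log\eta$, and $J_V(\theta)\preceq J_E(\theta)$ for all $\theta>0$. For any channel $K$,
$$J_{K\otimes V}(\theta)=\sum_yk_yk_y^\top\otimes J_V(\theta^y),\qquad\theta^y=\sum_xK(y|x)\,\theta(x,\cdot),$$
and the same identity holds with $E$ in place of $V$. So $\Gamma(K\otimes V)\le\Gamma(K\otimes E)$. Now (4) and induction give $\Gamma(V^{\otimes L})\le\frac L2\log\eta$. $\blacksquare$

## D Proof of Theorem 6

Extend $\Gamma$ to positive matrices $F$ with $n$ rows by the same formula. For a positive diagonal matrix $D$, the substitution $\theta'=\theta D$ gives $\Gamma(DF)=\Gamma(F)+\frac1n\log\det D$. Hence normalizing the rows of $F$ does not change $\Gamma(F\otimes F)-2\Gamma(F)$. It suffices to find a positive $F$ for which this difference is positive.

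*Four subspaces.* Let $u_1,u_2,u_3$ be the standard basis of $\mathbb R^3$, and let $u_4=u_1+u_2+u_3$. Adjoin one coordinate $e_B$ for each of the eight subsets $B\subseteq[4]$ of odd size, which gives $\mathbb R^{11}$. Define
$$U_j=\operatorname{span}\big(\{u_j\}\cup\{e_B:j\in B\}\big),\qquad j\in[4].$$

Let the input set $\mathcal X$ consist of the eleven subsets of $[4]$ of size $1$, $2$ or $4$. For nonempty $Z\subseteq[4]$, the dimension of $\sum_{j\in Z}U_j$ is $\min(|Z|,3)$ plus the number of odd sets meeting $Z$. For $|Z|=1,2,3,4$, this equals $5,8,10,11$. These are also the numbers of members of $\mathcal X$ meeting $Z$. Thus
$$\dim\sum_{j\in Z}U_j=\#\{x\in\mathcal X:x\cap Z\ne\emptyset\}. \tag{5}$$

Next, $\sum_jU_j\otimes U_j$ is the direct sum of the following pieces:

- the span of the four vectors $u_j\otimes u_j$, which has dimension $4$;
- for each odd $B$, the spaces $\operatorname{span}\{u_j:j\in B\}\otimes e_B$ and $e_B\otimes\operatorname{span}\{u_j:j\in B\}$, with total dimension $2(4+12)=32$;
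- the lines spanned by $e_B\otimes e_{B'}$ with $B\cap B'\neq\emptyset$, of which there are $4+24+16=44$.

Therefore
$$\dim\sum_{j=1}^4U_j\otimes U_j=80=121-41. \tag{6}$$
In contrast, $\mathcal X^2$ contains $12+24+6=42$ ordered pairs of disjoint sets.

*The channel.* For each $j$, take five outputs of *class* $j$. Assign to them the following basis of $U_j$: the vectors $e_{\{j\}}$ and $e_{\{j\}}+u_j$, and the vectors $e_{\{j\}}+e_B$ for the three triples $B\ni j$. Let $H$ be the resulting $11\times20$ integer matrix, which has rank $11$. Write $j(y)$ for the class of output $y$.

The functional that sums the coordinates $e_{\{i\}}$ over $i\in x$ takes the value $\mathbb 1\{j(y)\in x\}$ on column $y$ of $H$. For $x=[4]$, this value is always $1$. So, for $\delta\in(0,1)$, the matrix with entries $\mathbb 1\{j(y)\in x\}+\delta$ has the form $G_0H$. Invertible matrices are dense, so there is an invertible $G_\delta$ such that $F=G_\delta H$ satisfies
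$$\big|F(x,y)-\mathbb 1\{j(y)\in x\}-\delta\big|\le\delta/2 .$$
This matrix $F$ is positive and has rank $11$.

*One letter.* Let $\theta>0$ and $\lambda=\theta F$. By the Cauchy–Binet formula,
$$\det T_F(\theta)=(\det G_\delta)^2\sum_{|Y|=11}(\det H_Y)^2\,\frac{\prod_x\theta_x}{\prod_{y\in Y}\lambda_y},$$
where $H_Y$ consists of the columns indexed by $Y$.

Suppose $\det H_Y\ne0$. Any subset of $Y$ whose set of classes is $Z$ has size at most $\dim\sum_{j\in Z}U_j$. By (5) and Hall's theorem, there is a bijection $y\mapsto x(y)$ from $Y$ to $\mathcal X$ with $j(y)\in x(y)$. Then $\lambda_y\ge\theta_{x(y)}$, so the fraction above is at most $1$. Consequently,
$$11\,\Gamma(F)\le2\log|\det G_\delta|+\log\det HH^\top. \tag{7}$$

*Two letters.* Put $\theta(x,x')=1/\delta$ on the $42$ disjoint pairs and $\theta(x,x')=1$ elsewhere. Let $\lambda=\theta(F\otimes F)$. All entries of $F$ are at most $3$, so $\lambda\le1089/\delta$.

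Now let $y$ and $y'$ have the same class. If $x\cap x'=\emptyset$, then one of $F(x,y)$ and $F(x',y')$ is at most $3\delta/2$. Hence $\lambda(y,y')\le1089$ for such pairs.

By (6), we can choose $80$ independent columns of $H\otimes H$ indexed by same-class pairs, and complete them to a basis with $41$ further columns. The corresponding minor is a nonzero integer. Keep only this term in the Cauchy–Binet formula, and use $\det(G_\delta\otimes G_\delta)=(\det G_\delta)^{22}$. This gives
$$\det T_{F\otimes F}(\theta)\ge(\det G_\delta)^{44}\;\delta^{-42}\;\delta^{41}\;1089^{-121}.$$
Subtracting $22$ times (7), we obtain
$$121\big(\Gamma(F\otimes F)-2\Gamma(F)\big)\ge\log\frac1\delta-121\log1089-22\log\det HH^\top .$$
The right side is positive for small $\delta$. The statement about capacity follows from Theorem 3. $\blacksquare$

## E Proof of Theorem 7

Write $p=p_{\rm i}$, and let $K'$ be the insertion channel, so that $K=W^{\otimes L}K'$. We have $\Gamma_\infty(W)=\Gamma(W)$, by Theorem 5(a) for positive $W$ and trivially for $W=I$.

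Reads of length $L$ are exactly those without insertions. Hence $T_K(\theta)\succeq(1-p)^{L+1}T_{W^{\otimes L}}(\theta)$, and Lemma 8(b) gives the lower bound. We prove the upper bound in three steps.

*Step 1: a trace bound.* Let $\binom yz$ be the number of embeddings of $z$ in $y$ as a subsequence. If $y$ has length $L+j$, then $K'(y|z)=(1-p)^{L+1}(p/q)^j\binom yz$. Let $Y^{(j)}$ be a uniform string of length $L+j$. For every input $\lambda$,
$$\operatorname{tr}T_{K'}(\lambda)\le\sum_y\max_zK'(y|z)=n(1-p)^{L+1}\sum_{j\ge0}p^j\,\mathbb E\max_z\binom{Y^{(j)}}z. \tag{8}$$
The terms with $j>L^2$ contribute at most $\sum_{j>L^2}p^j\binom{L+j}j=o(1)$ to the last sum. By Jensen's inequality, the $j$th term is at most $Z_j^{1/r}$, where
$$Z_j=p^{jr}\,\mathbb E\sum_z\binom{Y^{(j)}}z^{r}.$$

*Step 2: counting tuples of embeddings.* An embedding is specified by gaps $g_0,\dots,g_L\ge0$ with sum $j$. Its $i$th letter is at position $i+g_0+\dots+g_{i-1}$. Thus $Z_j$ is $p^{jr}$ times the expected number of $r$-tuples of gap vectors that select the same subsequence of $Y^{(j)}$.

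Fix such a tuple. Call $i\in\{0,\dots,L+1\}$ *aligned* if $g_0+\dots+g_{i-1}$ is the same for all $r$ vectors. The indices $0$ and $L+1$ are aligned. At a non-aligned index, the letter in the rightmost of the $r$ positions must equal a letter at a specified earlier position. These rightmost positions increase strictly with $i$. Revealing the string from left to right, we see that the subsequences coincide with probability at most $q^{-b}$, where $b$ is the number of non-aligned indices.

Cut the tuple into blocks at the aligned indices. A block of $\ell$ gaps contains $\ell-1$ non-aligned indices, and all $r$ vectors have the same sum on it. If that sum is zero, then $\ell=1$ and the block has weight $1$. All other blocks have total weight at most
$$\Delta=\sum_{\ell\ge1}q^{1-\ell}\big((1-p)^{-\ell}-1\big)^r .$$
Induction on the number of gaps gives $\sum_jZ_j\le(1+\Delta)^{L+1}$.

To bound $\Delta$, put $a=-\log(1-p)$, so that $ar\le1/8$. The inequalities $e^z-1\le ze^z$ and $4z\le e^{4z-1}$ give
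$$(e^{a\ell}-1)^r\le(4e)^{-r}e^{5ar\ell}\le10^{-r}e^{5\ell/8}.$$
Therefore
$$\Delta\le2\cdot10^{-r}\sum_{\ell\ge1}(e^{5/8}/2)^\ell\le30\cdot10^{-r}.$$

*Step 3: conclusion.* Substituting into (8), and using $r\ge1$,
$$\operatorname{tr}T_{K'}(\lambda)\le n(1-p)^{L+1}\big((L^2+1)e^{(L+1)\Delta}+o(1)\big).$$
By Markov's inequality, all but $n/L$ eigenvalues of $T_{K'}(\lambda)$ are at most $e^{L(\log(1-p)+\Delta)+o(L)}$, uniformly in $\lambda$.

Take $\lambda=\theta W^{\otimes L}$ and $B=\Theta^{1/2}W^{\otimes L}\operatorname{diag}(\lambda)^{-1/2}$, with the inverse taken on the support of $\lambda$. Then
$$T_K(\theta)=B\,T_{K'}(\lambda)B^\top,\qquad BB^\top=T_{W^{\otimes L}}(\theta).$$
Restrict to vectors $v$ orthogonal to the exceptional eigenvectors of $BB^\top$ from Lemma 4, and such that $B^\top v$ is orthogonal to the exceptional eigenvectors of $T_{K'}(\lambda)$. This subspace has codimension $o(n)$. On it,
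$$v^\top T_K(\theta)v\le e^{L(\gamma+\Delta)+o(L)}\|v\|^2 .$$
Lemma 8(a) now gives the upper bound. $\blacksquare$
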